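# A Pointwise Optimal Convex Surrogate Operator for General Non-Modular Loss Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu and Blaschko constructed a convex surrogate for general set losses from a submodular-supermodular decomposition. It requires oracles for both components, and it extends the loss only when the submodular component is non-negative. We remove both requirements and determine how tight a surrogate with limited access to the loss can be.

For p binary predictions and any budget Q, we construct an operator that maps every non-negative loss to a convex, piecewise linear extension. A value and a subgradient are computed in deterministic polynomial time from O(p²Q) evaluations of the loss. For every loss and at every point of the unit cube, the operator is at least as tight as every convex extension operator for these losses that uses Q evaluations, whatever its running time.

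The construction extends to losses bounded below by a known submodular function, where it generalizes the Lovász hinge, and to penalized Sørensen-Dice losses. We also prove that an overhead of order p − log₂Q is unavoidable and that the evaluations must be chosen adaptively.

## 1 Introduction

When several binary labels are predicted together, the cost of a prediction is a function of the set of mistakes. Training usually replaces this set function by a convex one. A natural requirement is that the replacement be an extension, meaning that it agrees with the loss at the vertices of the unit cube. The tightest convex extension is the convex closure, which is intractable in general.

Slack and margin rescaling [16] yield extensions of increasing losses, and the Lovász hinge [17] attains the convex closure of non-negative submodular losses. For a general loss, Yu and Blaschko [18] write l = f\* + g\*, with f\* submodular and g\* increasing and supermodular. They add the Lovász hinge of f\* to the slack rescaling of g\*. Their Theorems 3–5 state that the resulting surrogate $\mathbf B_{\mathbf D}$ is convex, that it is an extension exactly when f\* ≥ 0, and that its subgradients take polynomial time given oracles for f\* and g\*. The decomposition itself is defined by a linear program of exponential size.

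Blaschko [2] later observed that slack rescaling of a supermodular function is not a supermodular maximization problem, whereas margin rescaling is, and so takes polynomial time. He also proved that each of the two is the tightest extension within a particular family of formulas. These are the closest optimality results known to us. Other work gives up convexity. The extensions of Karalias et al. [10] need few evaluations but are not convex in general. The same holds for the Lovász extension of an approximately submodular function [1].

This paper gives an operator that is optimal against *all algorithms* with a given number of loss evaluations. It needs no decomposition and no slack-rescaled inference, and it is always an extension. Competing with the best choice of queries is familiar from optimization under explorable uncertainty [6], and query selection for set functions is studied in [3]. The additional difficulty here is that the answers at different points, obtained from different queries, must form a single convex function.

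Section 2 fixes the setting. Section 3 replaces the query budget by a convex constraint (Section 3.1), defines the operator (Section 3.2), and proves its properties (Section 3.3), which are collected in Theorem 5. Section 4 treats the Sørensen-Dice loss, and Section 5 proves lower bounds.

## 2 Non-modular loss functions

Let $V=\{1,\dots,p\}$ and fix a ground truth $y\in\{-1,+1\}^p$. As in [18], write
$$\Delta(y,\tilde y)=l(\{i: y^i\ne\tilde y^i\}),\qquad l(\emptyset)=0,$$
and represent a score vector $h(x)\in\mathbb R^p$ by $u_i=1-h^i(x)y^i$. A function $F(u)$ is an *extension* of $l$ if $F(1_A)=l(A)$ for all $A\subseteq V$. The *cube* is $[0,1]^p$, and a *query* is one evaluation of $l$.

### 2.1 Mathematical preliminaries

We identify an affine function $a(u)=a_0+\langle w,u\rangle$ with $(a_0,w)\in\mathbb R^{p+1}$. We write $a(A)$ for $a(1_A)$, and $a\le l$ if $a(A)\le l(A)$ for all $A$.

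**Definition 1 (Convex closure).** For $u$ in the cube,
$$l^-(u)=\max_{a\le l}a(u)=\min_\lambda\sum_A\lambda_A\,l(A),\tag{1}$$
where $\lambda$ ranges over probability distributions with $\sum_A\lambda_A1_A=u$.

The two programs are dual, and the minimum is attained with support of size at most $p+1$. The function $l^-$ is a polyhedral extension of $l$, so it is continuous on the cube. By Jensen's inequality, every convex extension is at most $l^-$ there. Thus on the cube, larger means tighter.

A set function $f$ is *submodular* if $f(A\cup B)+f(A\cap B)\le f(A)+f(B)$ for all $A,B$. If also $f(\emptyset)=0$, its Lovász extension [12] is
$$\hat f(u)=\max\{a(u): a\le f,\ a(\emptyset)=0,\ a(V)=f(V)\},\qquad u\in\mathbb R^p.\tag{2}$$
The Lovász hinge, in the form used in [18], is $(\hat f(u))_+$.

**Definition 2 (Floor).** For a submodular $f$ with $f(\emptyset)=0$ and a number $M\ge0$, let
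$$\mathcal F(f,M)=\{l: l(\emptyset)=0,\ f\le l\le f+M\}.$$
We call $f$ the *floor*. Both $f$ and $M$ are known.

The zero floor covers every non-negative loss, with $M$ any upper bound on its values. If a decomposition as in [18] is available, then $l\in\mathcal F(f^*,g^*(V))$.

For a family $S$ of subsets, let $l_S$ equal $l$ on $S$ and $f$ elsewhere. If $l\in\mathcal F(f,M)$, then $l_S\in\mathcal F(f,M)$ and $l_S\le l$.

**Definition 3 (Soundness and optimality).** A *sound procedure* $\mathbf B$ receives a point $u$ of the cube, queries $l$ deterministically and adaptively, and returns a number $\mathbf Bl(u)$. It must satisfy $\mathbf Bl(u)\le l^-(u)$ for all $l\in\mathcal F(f,M)$. Its computation and its access to $f$ are unrestricted.

A sound procedure $\mathbf T$ is *$Q$-optimal* if $\mathbf Tl(u)\ge\mathbf Bl(u)$ for every sound $\mathbf B$ and every pair $(l,u)$ on which $\mathbf B$ makes at most $Q$ queries.

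Every deterministic algorithm that evaluates a convex extension operator on $\mathcal F(f,M)$ is sound. Throughout, $Q\ge1$ is an integer.

For running times, the values of $f$ and $l$ are rationals of encoding length at most a known $b$. "Polynomial" means polynomial in $p$, $Q$, $b$ and the encoding lengths of $M$ and the input vector. We use two standard results from [8].

- **(F1)** A submodular function given by a value oracle can be minimized in polynomial time (Chapter 10).
- **(F2)** Call a polyhedron *well described* if it is defined by inequalities each of known polynomial encoding length. Equivalently, it is generated by points and rays each of polynomial encoding length (Lemma 6.2.4). For such polyhedra, exact separation and exact linear optimization reduce to each other in polynomial time (Theorem 6.4.9). Optimization returns an improving ray in the unbounded case.

We call a well-described polyhedron *tractable* if it has a polynomial-time separation algorithm.

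The following lemma relaxes the two equations in (2). Put $R=pM$, and call $a$ *anchored* if
$$a(\emptyset)\ge-R,\qquad a(V)\ge f(V)-R.$$
The anchored functions below any fixed set function form a compact set, because $a(A)=a(\emptyset)+a(V)-a(V\setminus A)$ bounds each value from below.

**Lemma 1.** For $l\in\mathcal F(f,M)$ and $u$ in the cube, the maximum in (1) is attained by an anchored $a$.

*Proof.* The maximum over anchored $a\le l$ is attained and is continuous in $u$ whenever such functions exist. Since $l^-$ is also continuous, it suffices to treat $u\in(0,1)^p$.

Take optimal $a$ and $\lambda$ in (1). The function $\varphi=f-a$ is submodular, and $\varphi\ge f-l\ge-M$. By complementary slackness, $\varphi(A)=f(A)-l(A)\le0$ for $A$ in the support of $\lambda$. For such $A$ and any $X$, submodularity therefore gives
$$\varphi(X\cup A)\le\varphi(X)+M,\qquad\varphi(X\cap A)\le\varphi(X)+M.$$
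Since $0<u_i<1$ for all $i$, the set $V$ is a union of at most $p$ support sets, and $\emptyset$ is an intersection of at most $p$ support sets. Hence $\varphi(V)\le pM$ and $\varphi(\emptyset)\le pM$. ∎

## 3 An optimal convex surrogate for general non-modular losses

To verify that $a\le l$, it is enough to query the sets on which $a$ exceeds the floor. We will maximize over a fixed convex set of affine functions for which this verification is cheap.

### 3.1 A convex relaxation of the query budget

**Definition 4.** Let
$$E(a)=\{A: a(A)>f(A)\},\qquad\mathcal L_k=\{a:|E(a)|\le k\}.$$
A *$(Q,K)$-relaxation* is a polyhedron $\mathcal C$ with $\mathcal L_Q\subseteq\mathcal C\subseteq\mathcal L_K$.

The sets $\mathcal L_k$ are closed, but usually not convex. They do not depend on $l$. Our first observation is a dual form of the centerpoint theorem [13].

**Lemma 2.** The closed convex hull of finitely many non-empty polyhedra contained in $\mathcal L_k$ is a polyhedron contained in $\mathcal L_{(p+2)k}$.

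*Proof.* The closed hull is generated by the generating points and rays of the given polyhedra [14, Theorem 19.6]. By Carathéodory's theorem, each point $a$ of the convex hull is a convex combination of at most $p+2$ points $a_j\in\mathcal L_k$. Then $E(a)\subseteq\bigcup_jE(a_j)$. The bound passes to the closure because $\mathcal L_{(p+2)k}$ is closed. ∎

**Proposition 1.** Every floor has a $(Q,(p+2)Q)$-relaxation.

*Proof.* The set $\mathcal L_Q$ is the union, over families $S$ with $|S|\le Q$, of the polyhedra $\{a: a(A)\le f(A)\text{ for all }A\notin S\}$. Apply Lemma 2. ∎

We do not know whether this relaxation is tractable, so we give two others. The first is polar to a zonoid trimmed region [11] of the vertices of the cube. Its analysis borrows the device of removing a heaviest item from Dyer's work on counting knapsack solutions [5].

**Proposition 2.** Let $f=0$ and $K=(2p+1)Q$. Then
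$$\mathcal C=\Big\{a:\ \sum_{j=1}^Ka(A_j)\le0\ \text{ for all distinct }A_1,\dots,A_K\Big\}\tag{3}$$
is a tractable $(Q,K)$-relaxation.

*Proof.* If $K>2^p$, then $\mathcal C=\mathbb R^{p+1}=\mathcal L_K$. Assume $K\le2^p$. A member of $\mathcal C$ cannot be positive on $K$ sets, so $\mathcal C\subseteq\mathcal L_K$.

Now let $a\in\mathcal L_Q$. Put $A_0=\{i:w_i>0\}$ and $c=a(A_0)$, so that
$$a(A)=c-\sum_{i\in A\triangle A_0}|w_i|.$$
If $c\le0$, then $a\in\mathcal C$. Suppose $c>0$, and let $N$ consist of the sets within Hamming distance one of a member of $E(a)$. Then $|N|\le(p+1)Q$.

If $A\notin N$, then $a(A)\le0$, so some $i\in A\triangle A_0$ has $|w_i|\ge c/p$. Also $a(A\triangle\{i\})\le0$. Therefore
$$a(A)=a(A\triangle\{i\})-|w_i|\le-c/p.$$
Among any $K$ distinct sets, at least $pQ$ lie outside $N$, and these contribute at most $-Qc$ to the sum in (3). The positive terms contribute at most $Qc$. Hence $a\in\mathcal C$.

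The inequalities in (3) have integer coefficients between $0$ and $K$. To separate, it suffices to find $K$ sets with the largest values of $a$. This is done by deciding the coordinates one at a time and keeping the $K$ partial assignments with the largest partial sums. ∎

For a general floor we use a polychromatic colouring (cf. [15]), obtained by the usual ε-net counting argument [9].

**Lemma 3.** Given $a$ and $k$, the first $k$ members of $E(a)$ in lexicographic order, or all members if there are fewer, can be listed in time polynomial in $k$ and the other parameters.

*Proof.* Search the binary tree of partial assignments depth first. A node has a descendant in $E(a)$ exactly when the minimum of $f-a$ over the corresponding subcube is negative, which (F1) decides. Entering only such nodes requires $O(pk)$ tests. ∎

**Proposition 3.** For every floor and every integer $r\ge1$, a random seed of length polynomial in $p,Q,r$ specifies a polyhedron $\mathcal C$ with the following properties.

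1. For every seed, $\mathcal L_Q\subseteq\mathcal C$.
2. With probability at least $1-2^{-r}$, $\mathcal C$ is a tractable $(Q,K)$-relaxation with $K=O(p(p^2+r)Q)$. The separation time is also polynomial in $r$.

*Proof.* If $Q\ge2^p$, take $\mathcal C=\mathbb R^{p+1}$. Otherwise let $m$ be the power of two with $Q<m\le2Q$, so that $m\le2^p$, and put
$$k=m\big((p+1)^2+p+r\big).$$
Identify the subsets of $V$ with the field of order $2^p$. The seed is a uniformly random polynomial of degree less than $k$ over this field. The colour of $A$ consists of the first $\log_2m$ bits of its value at $A$. Any $k$ distinct sets receive independent uniform colours. Define
$$\mathcal C_j=\{a: a(A)\le f(A)\text{ for every }A\text{ of colour }j\},\qquad\mathcal C=\overline{\operatorname{conv}}\bigcup_{j=1}^m\mathcal C_j.$$
If $|E(a)|\le Q<m$, then $E(a)$ misses some colour $j$, and $a\in\mathcal C_j$. This proves the first claim.

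Call the seed *good* if, whenever $|E(a)|\ge k$, the first $k$ members of $E(a)$ carry all $m$ colours. Lowering $a_0$ slightly preserves $E(a)$ and moves $a$ off all $2^p$ hyperplanes $a(A)=f(A)$. So the number of distinct families $E(a)$ is at most the number of open cells of this arrangement, which is at most
$$\sum_{i=0}^{p+1}\binom{2^p}{i}\le2^{(p+1)^2}.$$
By a union bound, the seed fails to be good with probability at most $2^{(p+1)^2}\,m\,e^{-k/m}\le2^{-r}$.

Fix a good seed. Then each $\mathcal C_j$ lies in $\mathcal L_k$, and Lemma 2 gives $\mathcal C\subseteq\mathcal L_{(p+2)k}$.

To separate $a$ from $\mathcal C_j$, apply Lemma 3. A listed set of colour $j$ gives a violated inequality. If there is none, goodness implies that the list is all of $E(a)$, so $a\in\mathcal C_j$. By (F2) we can optimize over each $\mathcal C_j$, and hence over $\mathcal C$ by taking the best of the $m$ answers. The polyhedron $\mathcal C$ is well described, since its generators are those of the $\mathcal C_j$. A second application of (F2) gives separation for $\mathcal C$. ∎

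The seed is drawn once. A good seed serves all losses in $\mathcal F(f,M)$ and all points $u$ simultaneously.

### 3.2 Definition of the convex surrogate

**Definition 5.** Fix a $(Q,K)$-relaxation $\mathcal C$. For $l\in\mathcal F(f,M)$ and $u\in\mathbb R^p$, let
$$P(l)=\{a\in\mathcal C: a\text{ is anchored},\ a\le l\},\qquad\mathbf Tl(u)=\max_{a\in P(l)}a(u).$$
For a non-negative loss, the surrogate is $\mathbf T\Delta(y,h(x))=(\mathbf Tl(u))_+$.

We evaluate $\mathbf Tl$ by generating constraints. For a family $S$, put
$$P_S=\{a\in\mathcal C: a\text{ is anchored},\ a\le f+M,\ a(A)\le l(A)\text{ for }A\in S\}.$$
This is a polytope containing $P(l)$. Given $u$, let $\succ$ be the total order on affine functions that compares $(a(u),w_1,\dots,w_p)$ lexicographically.

**Algorithm 1 (Value and subgradient at $u$).**

1. Set $S=\emptyset$.
2. Find the $\succ$-largest $a\in P_S$.
3. Query $l$ on every member of $E(a)$.
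4. If $a(A)\le l(A)$ for all $A\in E(a)$, return $a(u)$ and the slope $w$ of $a$.
5. Otherwise add all of $E(a)$ to $S$ and go to step 2.

### 3.3 Properties of T

We show that $\mathbf Tl$ is a convex extension (Theorem 1), that it generalizes the Lovász hinge (Theorem 2), that it is optimal (Theorem 3), and that it is efficiently computable (Theorem 4). Throughout, $l\in\mathcal F(f,M)$.

**Lemma 4.** If $|S|\le Q$, then $(l_S)^-\le\mathbf Tl\le l^-$ on the cube.

*Proof.* The upper bound follows from (1). For the lower bound, fix $u$. Lemma 1 applied to $l_S$ gives an anchored $a\le l_S$ with $a(u)=(l_S)^-(u)$. Then $a\le l$ and $E(a)\subseteq S$. So $a\in\mathcal L_Q\subseteq\mathcal C$, and $a\in P(l)$. ∎

**Theorem 1.** The function $\mathbf Tl$ is finite, convex and piecewise linear on $\mathbb R^p$, and it is an extension of $l$. If $l\ge0$, the same holds for $(\mathbf Tl)_+$, whatever the sign of $f$.

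*Proof.* The set $P(l)$ is a non-empty polytope, so $\mathbf Tl$ is a maximum of finitely many affine functions. Lemma 4 with $S=\{A\}$ gives $l(A)\le\mathbf Tl(1_A)\le l(A)$. Taking the positive part preserves these properties when $l\ge0$. ∎

**Theorem 2.** We have $\mathbf Tl\ge\hat f$ on $\mathbb R^p$. If $l$ is submodular and we take $f=l$ and $M=0$, then $(\mathbf Tl)_+$ is the Lovász hinge on all of $\mathbb R^p$. If $l$ differs from $f$ on at most $Q$ sets, then $\mathbf Tl=l^-$ on the cube.

*Proof.* The feasible set in (2) lies in $\mathcal L_0\subseteq\mathcal C$, and hence in $P(l)$. It equals $P(l)$ when $M=0$. The last claim is Lemma 4 with $l_S=l$. ∎

**Theorem 3.**

1. The operator $\mathbf T$ is $Q$-optimal.
2. Let $\mathbf B$ be an operator with $\mathbf Bl'\le(l')^-$ on the cube for all $l'\in\mathcal F(f,M)$. Suppose a randomized algorithm returns its value with probability at least $2/3$ on every input. If the expected number of queries on $(l,u)$ is at most $Q/(4(p+1))$, then $\mathbf Bl(u)\le\mathbf Tl(u)$.

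*Proof.* Soundness of $\mathbf T$ is part of Lemma 4. Let a sound procedure $\mathbf B$ query the family $S$ on input $(l,u)$, with $|S|\le Q$. It receives the same answers on $(l_S,u)$. Hence
$$\mathbf Bl(u)=\mathbf Bl_S(u)\le(l_S)^-(u)\le\mathbf Tl(u).$$

For the second claim, let $S$ consist of the sets queried on $(l,u)$ with probability greater than $1/(4(p+1))$. Then $|S|\le Q$. Take a distribution attaining $(l_S)^-(u)$ whose support $Z$ has at most $p+1$ members. Let $l'$ equal $f$ on $Z\setminus S$ and $l$ elsewhere. Then $l'\in\mathcal F(f,M)$ and $l'=l_S$ on $Z$, so
$$\mathbf Bl'(u)\le(l')^-(u)\le(l_S)^-(u)\le\mathbf Tl(u).$$
Run the algorithm on $l$ and $l'$ with the same random choices. The runs differ only if the run on $l$ queries a member of $Z\setminus S$, which has probability at most $1/4$. Since $1/3+1/3+1/4<1$, with positive probability the runs are identical and both correct. Thus $\mathbf Bl(u)=\mathbf Bl'(u)$. ∎

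The bound on the number of rounds in the next proof is Clarkson's argument [4].

**Theorem 4.** For every $u\in\mathbb R^p$, Algorithm 1 returns $\mathbf Tl(u)$ and a subgradient after at most $p+2$ rounds and $(p+2)K$ queries. If $\mathcal C$ is tractable and $K$ is polynomial, it runs in polynomial time.

*Proof.* Outside $E(a)$ we have $a\le f\le l$. So the test in step 4 succeeds exactly when $a\in P(l)$. In that case $a$ maximizes $a(u)$ over $P(l)$, because $P(l)\subseteq P_S$. Its slope is then a subgradient.

Let $a^*$ be the $\succ$-largest member of $P(l)$. The set $G=\{a\in P_\emptyset: a\succ a^*\}$ is convex. It is disjoint from the intersection of the halfspaces $H_A=\{a:a(A)\le l(A)\}$, all of which contain $a^*$. Helly's theorem in $\mathbb R^{p+1}$ therefore gives a family $S^*$ with
$$|S^*|\le p+1,\qquad G\cap\bigcap_{A\in S^*}H_A=\emptyset.$$

In a round that does not terminate, $a\succeq a^*$ and $a\ne a^*$, so $a\in G$. Thus $a(A)>l(A)$ for some $A\in S^*$. This set is not in $S$, since $a\in P_S$. It is in $E(a)$, since $l\ge f$. So each such round adds a new member of $S^*$ to $S$, and there are at most $p+1$ such rounds. Every round makes at most $K$ queries, because $a\in\mathcal C$.

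If $\mathcal C$ is tractable, so is $P_S$: the constraints $a\le f+M$ are separated by (F1), and the remaining constraints are explicit. Step 2 consists of $p+1$ linear optimizations over successive faces of $P_S$. Each optimal value is attained at a vertex of $P_S$ and so has polynomial encoding length. Hence (F2) applies at every stage. Step 3 uses Lemma 3. ∎

Combining these results gives the main theorem.

**Theorem 5.** For every submodular floor $f$, every $M\ge0$ and every $Q\ge1$, there is a $Q$-optimal operator that maps each $l\in\mathcal F(f,M)$ to a finite, convex, piecewise linear extension on $\mathbb R^p$. It can be chosen so that a value and a subgradient have any one of the following costs.

| Losses | Queries to $l$ | Running time |
|---|---|---|
| Non-negative ($f=0$) | $(p+2)(2p+1)Q$ | deterministic polynomial |
| Any submodular floor | $O(p^4Q)$ | polynomial, given a seed drawn once |
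| Any submodular floor | $(p+2)^2Q$ | no bound claimed |

In the second row, the cost bounds hold for all $l$ and $u$ simultaneously with probability at least $1-2^{-p^2}$ over the seed. All other assertions hold for every seed.

*Proof.* Apply Theorems 1, 3 and 4 to the relaxations of Proposition 2, Proposition 3 with $r=p^2$, and Proposition 1, respectively. For an arbitrary seed, the polyhedron of Proposition 3 is still a $(Q,2^p)$-relaxation. ∎

The first row gives convexity, extension and polynomial time for every non-negative loss, using only an oracle for that loss. The second row applies to the decomposition of [18] with no sign condition on $f^*$, and it does not use the supermodularity of $g^*$.

The gain in tightness can be the whole value of the convex closure. Let $p\ge3$ and $l(A)=(|A|-p+2)_+$. This loss is supermodular and vanishes on singletons, so $f^*=0$ and the surrogate of [18] is
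$$\max_A\,l(A)\Big(1-2\sum_{i\in A}(1-u_i)\Big).$$
At $u=(1-1/p,\dots,1-1/p)$ this equals $0$. With the zero floor and $Q=p+1$, Theorem 2 gives $\mathbf Tl(u)=l^-(u)=1$.

## 4 Sørensen-Dice loss

Suppose $y$ has $m\ge1$ positive labels. If $A$ contains $n$ false negatives and $q$ false positives, the Sørensen-Dice loss is
$$D(A)=\frac{n+q}{2m-n+q}\in[0,1].$$
In general it is neither submodular nor supermodular [18]. It can nevertheless serve as a floor. This covers the Dice loss plus an arbitrary bounded non-negative penalty, such as one for errors of shape or topology.

**Proposition 4.** Theorem 5 holds with $f=D$, with the costs in its last two rows. Moreover, $\mathbf Tl\ge D^-$ on the cube.

*Proof.* The proof of Theorem 5 uses submodularity only to prove Lemma 1 and to minimize $f-a$ over subcubes.

To minimize $D-a$ over a subcube, enumerate the feasible pairs $(n,q)$. For each pair, choose the required numbers of free positive and free negative labels with the largest coefficients $w_i$.

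For Lemma 1, put $\rho=1+M$ and define anchoring with $R=(p+1)\rho$. As before, we may assume $u\in(0,1)^p$ and take optimal $a$ and $\lambda$. Note that $0\le l\le\rho$. For each $i$, a support set $A$ containing $i$ gives
$$w_i=a(A)-a(A\setminus\{i\})\ge l(A)-l(A\setminus\{i\})\ge-\rho.$$
A support set omitting $i$ similarly gives $w_i\le\rho$. Since $a\ge0$ on the support, $a(X)\ge-p\rho$ for every $X$. Thus $a$ is anchored.

The last claim is Lemma 4 with $S=\emptyset$. ∎

## 5 Lower bounds

In this section $f=0$ and $M=1$. For a fixed family $S$, returning $(l_S)^-(u)$ is a sound procedure. So the output of any $Q$-optimal procedure lies in
$$[(l_S)^-(u),\ l^-(u)]\qquad\text{whenever }|S|\le Q.\tag{4}$$

The same conclusion holds if we only ask it to dominate operators that give convex extensions on the cube with $Q+1$ queries. Indeed,
$$\max\Big\{(l_S)^-(u),\ \max_A\,l(A)\,(1-2\|u-1_A\|_1)\Big\}$$
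is such an operator: each factor $1-2\|u-1_A\|_1$ is affine on the cube, and at most one is positive at any point.

**Proposition 5.** Let $Q=2^{k+1}$ with $0\le k\le p-2$. Every $Q$-optimal procedure makes at least $(p-k)Q/2$ queries on some input.

*Proof.* Partition $V$ into $I$ and $J$, with $|I|=k$ and $|J|=n=p-k$. Put $u_i=1/2$ on $I$ and $u_j=1-1/(2n)$ on $J$. For $X\subseteq I$ and $j\in J$, set
$$l(X\cup J)=1,\qquad l\big(X\cup(J\setminus\{j\})\big)=z_{j,X}\in\{0,1\},$$
and let $l$ vanish elsewhere. View $z$ as a matrix with rows indexed by $j$.

Suppose row $j$ consists of ones. Let $S$ be the family of the $Q$ supersets of $J\setminus\{j\}$. The function $a(v)=1-\sum_{i\in J\setminus\{j\}}(1-v_i)$ satisfies $a\le l_S$ and $a(u)>1/2$. By (4), the output exceeds $1/2$.

Suppose instead that every row $j$ has a zero, in column $X_j$. For each $j$, put mass $1/(2n)$ on each of $X_j\cup(J\setminus\{j\})$ and $(I\setminus X_j)\cup J$. This distribution has mean $u$ and expected loss $1/2$. So the output is at most $1/2$.

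The procedure must therefore decide whether $z$ has a row of ones. Let an adversary answer $0$ on the last unqueried entry of each row and $1$ on all other entries. Both cases remain possible until all $n2^k$ entries have been queried. ∎

The Lovász hinge chooses its queries from $u$ alone. No efficient optimal operator can do so.

**Proposition 6.** Let $Q=2^k$ with $1\le k\le p-1$. A $Q$-optimal procedure whose queries depend only on $u$ makes at least $\binom pk$ queries at $u=(1-1/p,\dots,1-1/p)$.

*Proof.* Fix $J$ with $|J|=p-k$. Let $l$ be the indicator of the $Q$ supersets of $J$. The minorant $1-\sum_{j\in J}(1-v_j)$ and (4) show that the output on $l$ is at least $k/p$.

Let $l'$ agree with $l$ except that $l'(J)=0$. Put mass $1/p$ on $J$ and on each $V\setminus\{j\}$ with $j\in J$, and put the remaining mass $(k-1)/p$ on $V$. The mean is $u$, so the output on $l'$ is at most $(k-1)/p$. Hence every such $J$ is queried. ∎

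For $Q$ of order $p$, this bound is $p^{\Omega(\log p)}$, whereas Algorithm 1 uses $O(p^3)$ queries.

## 6 Discussion and Conclusions

Every polynomial-query convex extension operator for non-negative losses is dominated on the cube by a polynomial-time operator from one explicit family. The same holds above any submodular floor, after one random choice. Unlimited computation therefore gives no advantage in tightness beyond a polynomial change in the query budget. The linear dependence on $Q$ is optimal. For $Q\le2^{p/2}$, the best overhead lies between orders $p$ and $p^2$, and we leave this gap open. We also leave open a deterministic version of Proposition 3.

The result shows why prior knowledge of the loss matters. With the zero floor and the relaxation (3), $\mathbf Tl$ vanishes at every average of $(2p+1)Q$ distinct vertices. By Theorem 3, no sound procedure with $Q$ queries can be positive there. An informative floor raises the guarantee to at least $\hat f$ everywhere.

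Optimality is relative to operators that are valid on all of $\mathcal F(f,M)$. An operator that relies on a further promise, as slack rescaling and $\mathbf B_{\mathbf D}$ rely on the monotonicity of $g^*$, can be larger at some points. Whenever such a convex extension is available, its maximum with $\mathbf Tl$ is a convex extension at least as tight as both.

Our guarantees concern extension, tightness and complexity. We do not claim that the surrogate bounds the prediction loss outside the cube, or that it is statistically consistent; consistency already fails for the Lovász hinge [7]. The running times rest on the ellipsoid method, and we have not tested the operator experimentally.

## References

[1] T. Ajayi, T. Lee and A. Schaefer. Approximate submodularity and its implications in discrete optimization. arXiv:1901.09209, 2019.

[2] M. B. Blaschko. Slack and margin rescaling as convex extensions of supermodular functions. arXiv:1606.05918, 2016.

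[3] M. Černý, D. Sychrovský, F. Úradník and J. Černý. Active value querying to minimize additive error in subadditive set function learning. arXiv:2602.23529, 2026.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42, 1995.

[5] M. Dyer. Approximate counting by dynamic programming. In *STOC*, 2003.

[6] T. Erlebach, M. Hoffmann and F. Kammer. Query-competitive algorithms for cheapest set problems under uncertainty. *Theoret. Comput. Sci.*, 613, 2016.

[7] J. Finocchiaro, R. Frongillo and B. Waggoner. An embedding framework for consistent polyhedral surrogates. arXiv:1907.07330, 2019.

[8] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.*, 2, 1987.

[10] N. Karalias, J. Robinson, A. Loukas and S. Jegelka. Neural set function extensions: learning with discrete functions in high dimensions. arXiv:2208.04055, 2022.

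[11] G. Koshevoy and K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 25, 1997.

[12] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*. Springer, 1983.

[13] R. Rado. A theorem on general measure. *J. London Math. Soc.*, 21, 1946.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[15] S. Smorodinsky and Y. Yuditsky. Polychromatic coloring for half-planes. arXiv:1006.3191, 2010.

[16] I. Tsochantaridis, T. Joachims, T. Hofmann and Y. Altun. Large margin methods for structured and interdependent output variables. *JMLR*, 6, 2005.

[17] J. Yu and M. B. Blaschko. The Lovász hinge: a novel convex surrogate for submodular losses. arXiv:1512.07797, 2015.

[18] J. Yu and M. B. Blaschko. A convex surrogate operator for general non-modular loss functions. In *AISTATS*, 2016. arXiv:1604.03373.
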